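\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\G}{\mathcal{G}}
\newcommand{\Gh}{\hat{\mathcal{G}}}
\newcommand{\Y}{\mathcal{Y}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\PP}{\mathcal{P}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title[Discounting and discretization]{Discounting and discretization in the
mass transport approach to dynamic discrete choice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Mass Transport Approach of Chiong, Galichon and Shum recovers utility
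flows from choice probabilities after replacing the shock distribution by $S$
equally weighted points. We ask how much can be gained from other points and
weights, common to all states and chosen before the choice probabilities are
seen. The answer depends on the number of actions, $D+1$, and on an effective
horizon $\Lambda\le\beta/(1-\beta)$. We consider smooth shock distributions
and choice probabilities of order $1/D$, and cap errors at one. For
$S\ge D^8$, i.i.d.\ draws have root mean square error
$O((1+\Lambda)\sqrt{D/S})$, and oversampling the benchmark action reduces this
to $O((\sqrt D+\Lambda)/\sqrt S)$. For logit shocks, large $D$, and $S$
polynomial in $D$ but at least $D^8(1+\Lambda)^4$, we show that no equally
weighted discretization improves on the first rate and that no discretization
improves on the second. For the largest error over all models, both rates are
multiplied by $\sqrt D$, and the upper and lower bounds match up to logarithms
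for every discount factor and every polynomial $S$.
\end{abstract}

\maketitle

\section{Introduction}

Two-step estimators of dynamic discrete choice models, which go back to Hotz
and Miller (1993), begin by converting conditional choice probabilities (CCPs)
into choice-specific values. For most shock distributions this has to be done
numerically. Chiong, Galichon and Shum (2016, hereafter CGS) showed that the
conversion is a mass transport problem, which becomes a linear program once the
shock distribution is replaced by one with $S$ support points. Their Mass
Transport Approach (MTA) draws the points independently and gives each the
weight $1/S$.\footnote{For the optimality of equal weights CGS refer to Kennan
(2006), whose criterion is a distance between distribution functions. Our
criterion is the error in the recovered utility flows.} They prove that the
resulting values are consistent, but give no rate. Since $S$ determines the
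size of the program that is solved at every state, one would like to know how
accurate a program of a given size can be.

We make two contributions. The first is a better discretization. The second
step of the MTA fixes the utility flow of one benchmark action, and as a result
it accumulates the error in the value of that action, and of no other, over
future periods. The extent of this accumulation is a number $\Lambda$ between
$0$ and $\beta/(1-\beta)$, which we call the effective horizon. With $D+1$
actions of comparable popularity, only about $S/D$ equally weighted points bear
on the benchmark. We place half of the points where the benchmark is
competitive and lower their weights accordingly. The effects of the horizon and
of the number of actions then add up instead of multiplying:
\begin{center}
\medskip
\begin{tabular}{lcc}
\toprule
 & Equal weights & Free weights\\
\midrule
Root mean square error in a given model
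 & $(1+\Lambda)\sqrt{D}/\sqrt S$ & $(\sqrt D+\Lambda)/\sqrt S$\\[2pt]
Largest error over models, up to logarithms
 & $(1+\Lambda)D/\sqrt S$ & $(D+\Lambda\sqrt D)/\sqrt S$\\
\bottomrule
\end{tabular}
\medskip
\end{center}
As upper bounds, these rates hold for a class of smooth shock distributions
that includes light-tailed mixed logits, with CCPs of order $1/D$ and errors
capped at one. The first row requires $S\ge D^8$.

The second and main contribution is to show that the four entries cannot be
improved. The lower bounds hold for logit shocks when $D$ is large and $S$ is
at most a fixed power of $D$; the first row also requires
$S\ge D^8(1+\Lambda)^4$. They hold for every transition law, and for every
rule, random or not, which picks one discretization for all states without
looking at the CCPs. Quasi-random points, antithetic draws, importance sampling
and quadrature with positive weights are all covered. In this range, insisting
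on equal weights costs a factor of order $\min\{\sqrt D,1+\Lambda\}$ in root
mean square error, however the points are placed.

Earlier work on simulation error in inversions of this kind concerns static
problems and independent draws.\footnote{Berry, Linton and Pakes (2004) study
simulation error in demand models with many products. Del Barrio,
Gonz\'alez-Sanz and Loubes (2024) prove central limit theorems for
semi-discrete transport. Stratified sampling is classical (Neyman (1934)), and
Berry, Levinsohn and Pakes (1995) use importance sampling to simulate market
shares.} The closest lower bounds come from discrepancy theory. To match the
volumes of all anchored boxes in dimension $D$ within $\epsilon$, an order of
$D/\epsilon^2$ points suffices (Heinrich, Novak, Wasilkowski and
Wo\'zniakowski (2001)) and $D/\epsilon$ is necessary (Hinrichs (2004)). Dick
(2026) shows that $1/\epsilon^2$ is necessary when $D$ is a small power of
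$1/\epsilon$. Alon, Itoh and Nagatani (2007) prove bounds of order
$D/\epsilon^2$ and $D^2/\epsilon$, up to logarithms, for random rankings that
mimic uniform choice from menus with relative error $\epsilon$. In all of these
results a discrete measure has to approximate a fixed target. The horizon term
is different, because the benchmark error is a sum of two errors which the
designer may try to cancel against each other, so that the target is itself
built from the discretization. To our knowledge, the best attainable
dependence on the discount factor has not been studied before.

Section 2 sets up the model and defines the effective horizon. Section 3
presents the new discretization and the upper bounds. Section 4 states the
lower bounds and explains the argument, and Section 5 concludes. Background
results and all proofs are in the Appendix.

\section{Basic Model}

\subsection{The framework}

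We use the notation of CGS. States $x$ lie in a finite set $\mathcal X$, and
actions $y$ lie in $\Y=\{0,1,\dots,D\}$ with $D\ge2$. The discount factor is
$\beta\in[0,1)$, and $\Pi^y$ is the transition matrix under action $y$. Action
$y$ yields $\bar u_y(x)+\eps_y$ in the current period. The shock vector $\eps$
is drawn afresh in each period from a known distribution $Q$, the same in every
state, which has a positive density and a finite mean. Action $0$ is the
benchmark, with $\bar u_0\equiv0$.

The social surplus function is $\G(w)=\E\max_y(w_y+\eps_y)$. For $p$ in the
interior of the simplex, $w^0(p)$ denotes the unique vector with
$\nabla\G(w^0)=p$ and $\G(w^0)=0$ (CGS, Theorem 2). Given the CCPs $p(x)$, let
$W$ be the vector with entries $w^0_0(p(x))$. The utility flows are then
\begin{equation}\label{eq:second}
\bar u_y(x)=w^0_y(p(x))+V(x)-\beta(\Pi^yV)(x),\qquad V=(\beta\Pi^0-I)^{-1}W .
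\end{equation}

A \emph{discretization} $\hat Q$ puts probabilities $q_1,\dots,q_S$ on points
$\eps^1,\dots,\eps^S$, and has the surplus function
$\Gh(w)=\sum_sq_s\max_y(w_y+\eps^s_y)$. The first step of the MTA returns a
\emph{normalized solution} at $p$, that is, a vector $\hat w^0(p)$ with
$p\in\partial\Gh(\hat w^0)$ and $\Gh(\hat w^0)=0$.\footnote{There may be
several normalized solutions. All our results hold for any measurable rule that
selects one as a function of $\hat Q$ and $p$.} The second step substitutes
$\hat w^0$ for $w^0$ in (\ref{eq:second}), which gives estimates $\hat u_y(x)$.
We treat the CCPs and the transitions as known, so that discretization is the
only source of error. We write
\[
\delta(p)=\hat w^0(p)-w^0(p),\qquad \Delta(w)=\Gh(w)-\G(w).
\]

\subsection{The effective horizon}

\begin{definition}
Let $M^y=\beta(\Pi^y-\Pi^0)(I-\beta\Pi^0)^{-1}$. The \emph{effective horizon}
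is $\Lambda=\frac12\max_{x,y}\sum_{x'}|M^y_{xx'}|$.
\end{definition}

\begin{proposition}\label{prop:error}
The rows of $M^y$ sum to zero, $\Lambda\le\beta/(1-\beta)$, and
\begin{equation}\label{eq:error}
\hat u_y(x)-\bar u_y(x)=\delta_y(p(x))-\delta_0(p(x))
+\sum_{x'}M^y_{xx'}\,\delta_0(p(x')).
\end{equation}
\end{proposition}

This is a rearrangement of (\ref{eq:second}), of a kind familiar from Magnac
and Thesmar (2002) and Arcidiacono and Miller (2011). What matters for us is
that only $\delta_0$ is amplified.

\begin{example}[Renewal and inaction]
Suppose the benchmark resets the state, as engine replacement does in Rust
(1987). Then the rows of $\Pi^0$ are identical, $M^y=\beta(\Pi^y-\Pi^0)$, and
$\Lambda\le\beta$. Suppose instead that the benchmark leaves the state
unchanged, as when an agent keeps her location or her technology, and that some
other action changes it for sure. Then $\Pi^0=I$ and
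$\Lambda=\beta/(1-\beta)$.\hfill$\blacksquare$
\end{example}

\subsection{Designs and their risk}

Fix $Q$, $\beta$ and the transitions, and let
$\PP=\{\nabla\G(w):\|w\|_\infty\le2\}$. A \emph{model} assigns a vector
$p(x)\in\PP$ to each state. Every such assignment is generated by the flows in
(\ref{eq:second}).

A \emph{design} is a possibly random discretization with $S$ points, used in
all states. Its law may depend on $Q$, $\beta$ and the transitions, but not on
the model.\footnote{Some restriction of this kind is needed. If $p$ is known in
advance, the single point $\eps^1=-w^0(p)$ returns $w^0(p)$ exactly.} It is
\emph{equally weighted} if $q_s=1/S$ for all $s$. With the loss
$\ell(z)=\min\{1,|z|\}$, its \emph{pointwise risk} and its \emph{uniform risk}
are
\[
R=\sup\Big(\E\,\ell\big(\hat u_y(x)-\bar u_y(x)\big)^2\Big)^{1/2},\qquad
\bar R=\E\,\sup\,\ell\big(\hat u_y(x)-\bar u_y(x)\big).
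\]
The suprema are over models, states and actions, and the expectations are over
the design. The first criterion suits a researcher who draws points for one
application. The second suits a grid that has to be reliable whatever CCPs it
is later applied to. For a deterministic design the two coincide.

\section{Oversampling the Benchmark Action}

Our upper bounds apply when no action, and no pair of actions, stands out.

\begin{assumption}[Diffuse substitution]\label{ass:diffuse}
The function $\G$ is twice differentiable, and there is $\kappa\ge1$ such that
for all $y\ne j$ and all $w,v\in[-3,3]^{\Y}$,
\[
\frac1{\kappa D}\le\partial_y\G(w)\le\frac\kappa D,\qquad
\frac1{\kappa D^2}\le-\partial_y\partial_j\G(w)\le\frac\kappa{D^2},
\]
and
$|\partial_y\partial_j\G(w)-\partial_y\partial_j\G(v)|\le\kappa D^{-2}\|w-v\|_\infty$.
\end{assumption}

\begin{example}[Mixed logit]
Let $\eps$ be the sum of a vector of i.i.d.\ type I extreme value shocks and an
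independent vector $\zeta$, whose coordinates are arbitrarily correlated and
satisfy $\E e^{4|\zeta_y|}\le\kappa_0$. Then Assumption~\ref{ass:diffuse} holds
with $\kappa$ depending only on $\kappa_0$. Indeed, $\partial_y\G=\E P_y$ and
$-\partial_y\partial_j\G=\E P_yP_j$, where $P$ is the vector of logit
probabilities at $w+\zeta$. Since $\log P_y$ is $2$-Lipschitz in $w$ for the
maximum norm, it is enough to check the first two conditions at $w=0$. There
the upper bounds follow from $(D+1)P_y\le e^{\zeta_y-\bar\zeta}$, where
$\bar\zeta$ is the average coordinate. The lower bounds follow from Jensen's
inequality, because
$\E\log((D+1)P_y)\ge-\frac12\log\kappa_0$.\hfill$\blacksquare$
\end{example}

The \emph{i.i.d.\ design} of CGS consists of $S$ equally weighted independent
draws from $Q$. We compare it with the following.

\begin{definition}
Let $\Omega=\{\eps:\eps_0\ge\max_j\eps_j-6\}$. The \emph{benchmark design}
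takes $\lfloor S/2\rfloor$ draws from $Q(\cdot\,|\,\Omega)$, which share the
mass $Q(\Omega)$ equally, and $\lceil S/2\rceil$ draws from
$Q(\cdot\,|\,\Omega^c)$, which share the remaining mass equally. All draws are
independent.
\end{definition}

The linear program keeps its form and its size. The number $Q(\Omega)$, which
is of order $1/D$, and the conditional draws are computed once for all states.
Define
\[
r_{\rm eq}=\frac{(1+\Lambda)\sqrt D}{\sqrt S},\qquad
r_*=\frac{\sqrt D+\Lambda}{\sqrt S}.
\]

\begin{theorem}\label{thm:upper}
Maintain Assumption~\ref{ass:diffuse}. Let $r=r_{\rm eq}$ for the i.i.d.\
design and $r=r_*$ for the benchmark design. There is a constant $C$, depending
only on $\kappa$, such that:

(i) $\bar R\le C\sqrt{D\log S}\;r$ for all $S\ge2$;

(ii) $R\le Cr$ for all $S\ge D^8$.
\end{theorem}

Under the benchmark design, the horizon does not affect the order of these
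bounds until it exceeds $\sqrt D$.

\section{Lower Bounds}

\subsection{The main result}

The logit distribution satisfies Assumption~\ref{ass:diffuse} with an absolute
constant $\kappa$. A lower bound for the logit therefore limits what can be
promised for the whole class.

\begin{theorem}\label{thm:lower}
Let the shocks be i.i.d.\ type I extreme value. For every $a\ge1$ there are
$c>0$ and $D_0$, depending only on $a$, such that the following holds for all
$D\ge D_0$, all $S\le D^a$, every discount factor and every transition law.
Take any design, and let $r=r_{\rm eq}$ if it is equally weighted and $r=r_*$
otherwise. Then:

(i) $\bar R\ge c\,(\log D)^{-2\lceil a\rceil-2}\min\{1,\sqrt D\,r\}$;

(ii) $R\ge c\,r$, provided that $S\ge D^8(1+\Lambda)^4$.
\end{theorem}

In the range of part (ii), the two theorems show that the i.i.d.\ design is
optimal up to a constant among equally weighted designs, and that the benchmark
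design is optimal up to a constant among all designs. The ratio
$r_{\rm eq}/r_*$ is of order $\min\{\sqrt D,1+\Lambda\}$. So if the benchmark
is a renewal action, the discretization of CGS already has the best possible
order. If the benchmark is inaction and the agent is patient, it does not, and
moving its points cannot repair it.

\subsection{Why the errors cannot cancel}

The benchmark value alone is easy to approximate.

\begin{example}
Let $Q$ be logit, and let $S$ be large relative to $D$. Set
$\eps^s_1=\dots=\eps^s_D=0$, let $\eps^s_0$ be the logistic quantile at level
$(2s-1)/(2S)$, and use equal weights. The first step gives actions $1,\dots,D$
the same value, and reduces to a binary problem whose distribution function is
within $1/S$ of the logistic. Hence $\delta_0$ is constant on $\PP$ up to
$O(D/S)$, which is far below $S^{-1/2}$ when $S\gg D^2$. The price is an error
of order one in the other values.\hfill$\blacksquare$
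\end{example}

The horizon term must therefore come from a conflict between the two tasks.
With centered logit shocks, $w^0_0(p)=\log p_0$. A small benchmark error then
means that
\begin{equation}\label{eq:informal}
\partial_0\Gh(w)\approx\exp\big(w_0-\Gh(w)\big).
\end{equation}
The designer controls both sides, and neither side needs to be as close to its
true value as it is to the other. We show that the two sides nevertheless have
incompatible structures.

Let $\J$ be a set of $D$ actions. Any function of $T\subseteq\J$ has a unique
expansion $X(T)=\sum_{A\subseteq T}X[A]$. It is \emph{totally monotone} if all
the coefficients $X[A]$ are nonnegative.\footnote{For choice probabilities
these coefficients are the analogues of the polynomials of Block and Marschak
(1960).} Now lower the values of the actions in $T$ by one, and view both sides
of (\ref{eq:informal}) as functions of $T$. Both are totally monotone. On the
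left, each support point accounts for one set $A$, namely the actions that beat
the benchmark. On the right, the exponential creates products. If each single
action has roughly the right probability, then \emph{every} set of $K$ actions
has a coefficient of order at least $D^{-K}$. The next result shows that two
such functions cannot be close.

\begin{proposition}\label{prop:sparse}
Fix an integer $K\ge2$, $B\ge1$ and $\alpha\in(1,2]$, and put $b=1/(8BK!)$.
There are $c>0$ and $D_0$, depending only on $K,B,\alpha$, and for each
$D\ge D_0$ a probability distribution $\pi$ on the subsets of $\J$, with the
following property. Let $X$ and $Y$ be totally monotone and bounded by $B$.
Suppose that $Y[A]\ge D^{-K}/B$ for all sets of size $K$, and that $X[A]>0$ for
at most $n$ sets of size $K$, where $1\le n\le D^{K-1}$. Then:

(i) $\|X-Y\|_{L^\alpha(\pi)}\ge c/\sqrt n$;

(ii) if also $X(\J)-X(\J\setminus I)\le B|I|/D+b$ for all $I\subseteq\J$, then
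\[
\max_T|X(T)-Y(T)|\ge c\,(\log D)^{-2K}\min\{1,\sqrt{D/n}\}.
\]
\end{proposition}

Part (i) is proved with orthogonal test functions, in the tradition of Roth
(1954); Dick (2026) also uses such functions indexed by sets of coordinates.
Part (ii) uses the mixed-norm argument of Bohnenblust and Hille (1931), which
also underlies the hypergraph discrepancy bounds of Erd\H{o}s and Spencer
(1972) and Bollob\'as and Scott (2006).

For the benchmark we can always take $n=S$, and with equal weights we can take
$n$ of order $S/D$. This accounts for the two horizon terms. A typical action
has $n$ of order $S/D$ whatever the weights, which accounts for the remaining
term.

\section{Conclusion}

In the setting studied here, the best way to discretize the shocks depends on
the dynamics, through the single number $\Lambda$. When $\Lambda$ is bounded,
independent draws have the optimal order. When it is large and there are many
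actions, the weights should be unequal, and two strata achieve the optimal
order.

Several questions remain open. Our bounds on the uniform risk differ by a power
of $\log D$. Our bounds on the pointwise risk match only for
$S\ge D^8(1+\Lambda)^4$, a condition that we use to discard second-order terms
and have not tried to optimize. The lower bounds are proved for logit shocks
and polynomial $S$, and they say nothing about the limit $S\to\infty$ with $D$
fixed. Finally, we have not considered discretizations that vary with the
state or adapt to a preliminary estimate.

\appendix

\section{Background results}

We write $\iota^y$ for the $y$-th unit vector,
$\iota^T=\sum_{j\in T}\iota^j$, and $\osc f=\max_yf_y-\min_yf_y$. Action $y$ is
\emph{optimal for $\eps$ at $w$} if it maximizes $w_j+\eps_j$.

\subsection{Convex analysis}
See Rockafellar (1970, Section 23). The set $\partial\Gh(w)$ consists of the
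vectors obtained by splitting each mass $q_s$ among the actions that are
optimal for $\eps^s$ at $w$. The conjugate $\Gh^*$ is polyhedral on the
simplex, and Fenchel's equality gives
\begin{equation}\label{eq:fenchel}
p\cdot\delta(p)=\Gh^*(p)-\G^*(p).
\end{equation}
Let $p=\nabla\G(w)$ and $\hat p\in\partial\Gh(w)$. Adding a constant to all
coordinates of $w$ does not change $\Delta(w)$, so
$\Delta(w)=\Gh(w^0(p))-\Gh(\hat w^0(p))$. The subgradient inequalities at these
two points give
\begin{equation}\label{eq:sandwich}
-p\cdot\delta(p)\le\Delta(w)\le-\hat p\cdot\delta(p).
\end{equation}

\subsection{Three inequalities}
\emph{Bernstein's inequality.} A sum of independent centered variables, each
bounded by $\omega$ and with total variance at most $\sigma^2$, exceeds
$2\sigma\sqrt\tau+2\omega\tau$ in absolute value with probability at most
$2e^{-\tau}$.

\emph{Markov's inequality for polynomials.} If a polynomial of degree at most
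$L$ is bounded by $1$ on an interval of length $l$, its $k$-th derivative is
bounded there by $(2L^2/l)^k$.

\emph{Hypercontractivity} (O'Donnell (2014, Chapters 9 and 10)). Let
$\theta\in(0,1)$ and $1\le q<\infty$. On polynomials of degree at most $K$ in
independent Bernoulli($\theta$) variables, the $L^q$ and $L^2$ norms are
equivalent, with constants depending only on $K,\theta,q$.

\section{Proofs}

\begin{proof}[Proof of Proposition~\ref{prop:error}]
Since $V=\beta\Pi^0V-W$, equation (\ref{eq:second}) reads
$\bar u_y(x)=w^0_y(p(x))-w^0_0(p(x))+(M^yW)(x)$. Subtracting this from the same
identity for the estimates gives (\ref{eq:error}). The matrix $M^y$ is the
difference of two nonnegative matrices whose rows sum to $\beta/(1-\beta)$,
which gives the other claims.
\end{proof}

\subsection{Upper bounds}
In this subsection constants depend only on $\kappa$.

\begin{lemma}\label{lem:laplace}
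Let $H$ be a symmetric matrix indexed by $\Y$, with zero row sums and
off-diagonal entries in $[-\kappa D^{-2},-\kappa^{-1}D^{-2}]$. Let $p$ be a
probability vector with entries at most $\kappa/D$. If $Hf=z$, then
$|f_y-p\cdot f|\le C(D|z_y|+\|z\|_1)$ for every $y$.
\end{lemma}

\begin{proof}
Put $\tilde z_y=z_y/H_{yy}$, so that $|\tilde z_y|\le\kappa D|z_y|$. Then
$f=Pf+\tilde z$, where $P$ is a stochastic matrix with zero diagonal and other
entries in $[\kappa^{-2}/D,\kappa^2/D]$. Any two rows of $P$ have common mass
at least $1/(2\kappa^2)$, so $P$ contracts oscillations by the factor
$1-1/(2\kappa^2)$. From $Pf=P(Pf)+P\tilde z$ we get
$\osc(Pf)\le2\kappa^2\osc(P\tilde z)\le C\|z\|_1$. Finally,
$|f_y-p\cdot f|\le\osc(Pf)+|\tilde z_y|+|p\cdot\tilde z|$, and
$|p\cdot\tilde z|\le\kappa^2\|z\|_1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $m_y=S/D$ for all $y$, except that $m_0=S$ for the benchmark design. In
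both cases $r=\sqrt{D/S}+\Lambda/\sqrt{m_0}$. Put $\tau=D\log S$ and
$\eta=\sqrt{D\tau/S}$. We may assume that $\eta$ is below a small constant.
Otherwise (i) is trivial because $\ell\le1$, and so is (ii), because
$S\ge D^8$ then forces $S$ to be bounded.

Let $\Omega_y(v)$ be the set of $\eps$ for which $y$ is optimal at $v$. For
$\|v\|_\infty\le3$ we have $\Omega_0(v)\subseteq\Omega=\Omega_0(3,-3,\dots,-3)$.
So in both designs the points are independent, $\E\hat Q=Q$, all weights are at
most $3/S$, and any point that can fall in $\Omega_y(v)$ has weight at most
$C/(Dm_y)$.

\medskip
\textbf{First step: uniform estimates.} Let $z(v)$ stand for
$\hat p-\nabla\G(v)$, with any $\hat p\in\partial\Gh(v)$. We claim that on an
event $\mathcal E$ of probability at least $1-1/S$, for all
$v,w\in[-\frac52,\frac52]^\Y$ and all $y$,
\begin{gather}
D|z_y(v)|\le C\sqrt{\tau/m_y},\qquad
\|z(v)\|_1+|\Delta(v)-\Delta(0)|\le C\sqrt{\tau/S},\label{eq:unif}\\
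D\|z(v)-z(w)\|_\infty\le C\big(\eta\|v-w\|_\infty^{1/2}+\eta^2\big).
\label{eq:local}
\end{gather}
Changing one coordinate at a time and using Assumption~\ref{ass:diffuse} shows
that $Q(\Omega_y(v)\setminus\Omega_y(w))\le C\|v-w\|_\infty/D$. In particular,
the layer
$L_y(v)=\Omega_y(v+2\iota^y/S)\setminus\Omega_y(v-2\iota^y/S)$ has mass at most
$C/(DS)$.

Let $v,w$ range over the points of $S^{-1}\mathbb Z^\Y$ of norm at most $11/4$.
Apply Bernstein's inequality to the following: the events $\Omega_y(v)$,
$L_y(v)$ and $\Omega_y(v)\setminus\Omega_y(w)$; all unions over $y$ of the
$\Omega_y(v)$ and of the $L_y(v)$; and the bounded functions
$\max_y(v_y+\eps_y)-\max_y\eps_y$. There are at most $e^{C\tau}$ of these. So
with probability at least $1-1/S$, each event $E$ of the first group satisfies
\[
|\hat Q(E)-Q(E)|\le C\sqrt{\frac{Q(E)\,\tau}{Dm_y}}+\frac{C\tau}{Dm_y},
\]
each union satisfies the same bound with $S$ in place of $Dm_y$, and each
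function is integrated within $C\sqrt{\tau/S}$. Almost surely there are no ties
at grid points, so (\ref{eq:unif}) and (\ref{eq:local}) hold on the grid.

Now let $v'$ be the grid point nearest to an arbitrary $v$. Outside $L_y(v')$,
action $y$ is either uniquely optimal at both $v$ and $v'$, or optimal at
neither. Hence $D|z_y(v)-z_y(v')|\le C\tau/m_y$ and
$\|z(v)-z(v')\|_1\le C\tau/S$. Also $|\Delta(v)-\Delta(v')|\le1/S$. Since
$\tau/m_y\le\eta^2\le1$, the claim follows.

\medskip
\textbf{Second step: localization.} Work on $\mathcal E$. Let $p=\nabla\G(w)$
with $\|w\|_\infty\le2$, let $\delta=\delta(p)$, and let $\mu$ be a median of
the coordinates of $\delta$. We show that $|\delta_j-\mu|\le C_1\eta$ for all
$j$, where $C_1$ is a large constant. As $\eta$ is small, $C_1\eta\le1/2$.

Suppose that $\delta_y=\max_j\delta_j>\mu+C_1\eta$. Put
$T=\{j:\delta_j\le\mu\}$ and $v=w-C_1\eta\,\iota^T$. Then
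$\hat w^0_y-\hat w^0_j\ge v_y-v_j$ for all $j$. So whenever $y$ is uniquely
optimal for $\eps^s$ at $v$, it is uniquely optimal at $\hat w^0$. Break all
ties at $v$ against $y$, and use (\ref{eq:unif}) and $|T|\ge D/2$. This gives
\[
p_y\ge\partial_y\G(v)-\frac{C\eta}D\ge p_y+\frac{C_1\eta}{2\kappa D}-\frac{C\eta}D,
\]
which is false for large $C_1$. The smallest coordinate is handled in the same
way, with $T=\{j:\delta_j\ge\mu\}$, $v=w+C_1\eta\,\iota^T$, and ties broken in
favor of $y$.

\medskip
\textbf{Third step: part (i).} From now on let $v_j=w_j+\delta_j-\mu$. Then
$\|v\|_\infty\le5/2$ and $p\in\partial\Gh(v)$, so we may take
$z(v)=p-\nabla\G(v)$. Let $\bar p$ and $\bar H$ be the averages of $\nabla\G$
and $\nabla^2\G$ on the segment from $w$ to $v$. Then $\bar H\delta=-z(v)$ and
$\bar p\cdot\delta=\G(\hat w^0)=-\Delta(v)$. By Lemma~\ref{lem:laplace} and
(\ref{eq:unif}),
\[
|\delta_y+\Delta(0)|\le|\delta_y-\bar p\cdot\delta|+|\Delta(v)-\Delta(0)|
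\le C\sqrt{\tau/m_y}.
\]
This holds on $\mathcal E$ for all $p\in\PP$. Adding $\Delta(0)$ to every
$\delta_y(p)$ does not change (\ref{eq:error}). Hence
$\bar R\le C\sqrt\tau\,r+1/S$, which proves (i).

\medskip
\textbf{Fourth step: part (ii).} Fix $w$ and let $H=\nabla^2\G(w)$. On
$\mathcal E$, the Lipschitz condition in Assumption~\ref{ass:diffuse} and
(\ref{eq:local}) give
\[
D\|H\delta+z(w)\|_\infty\le D\|(H-\bar H)\delta\|_\infty+D\|z(w)-z(v)\|_\infty
\le C\eta^{3/2}.
\]
By Lemma~\ref{lem:laplace} and the Hahn--Banach theorem, there is a nonrandom
vector $k^y$, with $|k^y_y|\le CD$ and $|k^y_j|\le C$ for $j\ne y$, such that
$f_y-p\cdot f=k^y\cdot Hf$ for all $f$. By (\ref{eq:sandwich}),
$|\Delta(w)+p\cdot\delta|\le\|z(w)\|_1\osc\delta\le C\eta^2$. Since $S\ge D^8$
implies $\eta^{3/2}\le CS^{-1/2}$, on $\mathcal E$ we have
\[
\delta_y+\Delta(0)=-\big[k^y\cdot z(w)+\Delta(w)-\Delta(0)\big]+O(S^{-1/2}).
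\]
The bracket is almost surely the integral against $\hat Q-Q$ of a fixed
function, which is bounded by $CD$ on $\Omega_y(w)$ and by $C$ elsewhere. It
has mean zero and variance at most
$CD^2Q(\Omega_y(w))/(Dm_y)+C/S\le C/m_y$. Hence
$(\delta_y+\Delta(0))\one_{\mathcal E}$ has $L^2$ norm at most $C/\sqrt{m_y}$.
Minkowski's inequality in (\ref{eq:error}) gives $R\le Cr+S^{-1/2}$, which
proves (ii).
\end{proof}

\subsection{Sparse and diffuse set functions}

\begin{proof}[Proof of Proposition~\ref{prop:sparse}]
Constants depend only on $K,B,\alpha$. Let $f=X-Y$, so that
$\sum_A|f[A]|\le X(\J)+Y(\J)\le2B$. Let $\A$ be the family of sets of size $K$
with $X[A]>0$. For large $D$, at least $D^K/(2K!)$ sets of size $K$ lie outside
$\A$. Each of them has $f[A]\le-D^{-K}/B$. Therefore
\begin{equation}\label{eq:excess}
\sum_{A\in\A}f[A]\ge4b+\sum_{|A|=K}f[A].
\end{equation}

(i) Under $\pi_\theta$, let each action belong to $T$ independently with
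probability $\theta$. Put
$\varphi(\theta)=\E_{\pi_\theta}f=\sum_Af[A]\theta^{|A|}$. For $|A|=K$, put
$f_\theta[A]=\sum_{A'\supseteq A}f[A']\theta^{|A'|-K}$. Then
$\sum_{|A|=K}f_\theta[A]=\varphi^{(K)}(\theta)/K!$. For
$0\le\theta\le\theta_0:=b/(2^{K+2}B)$,
\begin{equation}\label{eq:damp}
\sum_{|A|=K}\big|f_\theta[A]-f[A]\big|
\le\sum_{|A'|>K}|f[A']|\,2^{|A'|}\theta^{|A'|-K}\le2^{K+2}B\theta\le b .
\end{equation}
Let $\pi$ be the average of the $\pi_{i\theta_0/K}$ over $i=0,\dots,K$, and let
$\sigma=\|f\|_{L^\alpha(\pi)}$. Then $|\varphi(i\theta_0/K)|\le(K+1)\sigma$ for
each $i$. By the mean value theorem for finite differences,
$|\varphi^{(K)}(\theta)|\le C\sigma$ at some $\theta\in[0,\theta_0]$. By
(\ref{eq:damp}), $\sum_{|A|=K}f[A]\ge-b-C\sigma$. Using (\ref{eq:excess}) and
then (\ref{eq:damp}) again,
\[
\sum_{A\in\A}f_{\theta_0}[A]\ge2b-C\sigma .
\]
Let $\chi_A(T)=\prod_{j\in A}(\one\{j\in T\}-\theta_0)$. Under $\pi_{\theta_0}$
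these functions are orthogonal, and
$\E f\chi_A=(\theta_0(1-\theta_0))^Kf_{\theta_0}[A]$. By hypercontractivity,
$\sum_{A\in\A}\chi_A$ has norm at most $C\sqrt n$ in
$L^{\alpha/(\alpha-1)}(\pi_{\theta_0})$. H\"older's inequality gives
$2b-C\sigma\le C\sigma\sqrt n$, which proves (i).

(ii) Now let $\sigma=\max_T|f(T)|$, and let
$g(\xi)=\sum_{|A|=K}f[A]\prod_{j\in A}\xi_j$. For a fixed $T$ and
$\theta\in[0,1]$, the polynomial $\sum_{A\subseteq T}f[A]\theta^{|A|}$ is an
average of values of $f$, so it is bounded by $\sigma$. Dropping its terms of
degree above $\lceil K\log_2D\rceil$ changes it by at most $2BD^{-K}$ on
$[0,1/2]$. Its coefficient of $\theta^K$ is $g(\iota^T)$, so Markov's
inequality gives
\[
|g(\iota^T)|\le\sigma_1:=C(\log D)^{2K}(\sigma+D^{-K}).
\]
As $g$ is multilinear, $|g|\le\sigma_1$ on $[0,1]^\J$. For
$\xi\in[-1,1]^\J$, the polynomial $t\mapsto g(\xi^++t\xi^-)$ has degree at most
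$K$ and is bounded by $\sigma_1$ on $[0,1]$. Evaluating it at $t=-1$ gives
$|g(\xi)|\le C\sigma_1$.

For sign vectors $\xi$ and $\xi'$, apply Markov's inequality to
$t\mapsto g((\xi+t\xi')/2)$ on $[-1,1]$. Since $g$ is homogeneous, this gives
$\sum_j\xi'_j\partial_jg(\xi)\le C\sigma_1$. Take $\xi'_j$ to be the sign of
$\partial_jg(\xi)$, average over uniformly distributed $\xi$, and use the
equivalence of the $L^1$ and $L^2$ norms. We obtain
\begin{equation}\label{eq:mixed}
\sum_{j\in\J}\Big(\sum_{|A|=K,\ A\ni j}f[A]^2\Big)^{1/2}\le C\sigma_1 .
\end{equation}
Let $I$ be the set of actions that lie in more than $KBn/(bD)$ members of $\A$.
Then $|I|\le bD/B$. The members of $\A$ that meet $I$ contribute at most
$X(\J)-X(\J\setminus I)\le2b$ to the left side of (\ref{eq:excess}). By the
Cauchy--Schwarz inequality and (\ref{eq:mixed}), the other members contribute
at most
\[
\sum_{j\notin I}\ \sum_{A\in\A,\ A\ni j}|f[A]|\le C\sigma_1\sqrt{n/D}.
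\]
The right side of (\ref{eq:excess}) is $4b+g(\iota^\J)\ge4b-\sigma_1$. Hence
$\sigma_1\ge c\min\{1,\sqrt{D/n}\}$. Since $n\le D^{K-1}$, the term $D^{-K}$ in
$\sigma_1$ is negligible for large $D$, and (ii) follows.
\end{proof}

\subsection{Lower bounds}

From here on $Q$ is logit. We center the shocks, so that
$\G(w)=\log\sum_ye^{w_y}$ and $w^0(p)=\log p$. We set $K=\lceil a\rceil+1$,
take $D$ large, and let constants depend only on $a$.

Adding one constant to every coordinate of every $\eps^s$ shifts all the
$\delta_y(p)$ by a common amount and leaves $\hat u$ unchanged. We use this to
arrange that $\delta_0(\nabla\G(0))=0$. By (\ref{eq:sandwich}), we then have
$|\Delta(0)|\le\osc\delta(\nabla\G(0))$.

We need only two kinds of models. If $p(x)=p$ in all states, the error
(\ref{eq:error}) is $d_y(p):=\delta_y(p)-\delta_0(p)$. Next, take $(x,y)$
attaining the maximum in the definition of $\Lambda$. Assign $p$ to the states
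$x'$ with $M^y_{xx'}>0$, and $\nabla\G(0)$ to the others. The error at $(x,y)$
is then $d_y(p(x))+\Lambda\delta_0(p)$. So for every $p\in\PP$,
\begin{equation}\label{eq:reduce}
\text{$d_y(p)$ is a flow error, and $\Lambda\delta_0(p)$ is a difference of two
flow errors.}
\end{equation}
The models involved do not depend on $\hat Q$.

\begin{lemma}\label{lem:compare}
Let $\|w\|_\infty\le1$ and $0<\eta\le1$. Suppose that
$\osc\delta(\nabla\G(w\pm\eta\iota^y))<\eta$ for both signs. Then every
$\hat p\in\partial\Gh(w)$ satisfies
$|\log\hat p_y-\log\partial_y\G(w)|\le\eta$.
\end{lemma}

\begin{proof}
Let $p^\pm=\nabla\G(w\pm\eta\iota^y)$ and $v=\hat w^0(p^+)$. Then
$v_y-v_j>w_y-w_j$ for all $j\ne y$. So if $y$ is optimal for $\eps^s$ at $w$,
it is uniquely optimal at $v$. Hence
$\hat p_y\le p_y^+\le e^\eta\partial_y\G(w)$. In the same way,
$\hat p_y\ge p^-_y\ge e^{-\eta}\partial_y\G(w)$.
\end{proof}

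Call $\hat Q$ \emph{roughly accurate} if $|\Delta(0)|\le1$ and, for every $y$,
the conclusion of Lemma~\ref{lem:compare} holds with $\eta=1$ at $w=-\iota^y$
and at $w=-\iota^{\Y\setminus\{y\}}$.

Fix an action $y$ and let $\J=\Y\setminus\{y\}$. For $T\subseteq\J$ and
$t\in[-1,0]$, put $w^{t,T}=t\iota^y-\iota^T$. With $\lambda=1-e^{-1}$, define
\begin{align*}
X_y(T)&=D\big[\Gh(w^{0,T})-\Gh(w^{-1,T})\big],&
\lambda_y(T)&=e^{\Gh(w^{0,T})}-e^{\Gh(w^{-1,T})},\\
Y_y(T)&=-D\log\big(1-\lambda e^{-\G(w^{0,T})}\big),&
\hat Y_y(T)&=-D\log\big(1-\lambda e^{-\Gh(w^{0,T})}\big).
\end{align*}
Note that $Y_y(T)=D[\G(w^{0,T})-\G(w^{-1,T})]$ is the true counterpart of
$X_y(T)$. The functions $X_0$ and $\hat Y_0$ are integrated versions of the two
sides of (\ref{eq:informal}). Let $n_y$ be the number of sets of size $K$ with
$X_y[A]>0$.

\begin{lemma}\label{lem:structure}
There is a constant $B$ such that, if $\hat Q$ is roughly accurate, then for
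every $y$:

(i) $X_y$, $Y_y$ and $\hat Y_y$ are totally monotone and bounded by $B$;

(ii) $Y_y[A]$ and $\hat Y_y[A]$ are at least $D^{-K}/B$ whenever $|A|=K$, and
$Y_y(\J)-Y_y(\J\setminus I)\le B|I|/D$ for all $I$;

(iii) $n_y\le S$ and $\sum_jn_j\le(K+1)S$, and with equal weights
$n_y\le e^2S/D$;

(iv) $|X_y(T)-\hat Y_y(T)|\le C\ell(\lambda_y(T)-\lambda)$ for all $T$.
\end{lemma}

\begin{proof}
Let $A_{s,t}=\{j\in\J:\eps^s_j>\eps^s_y+t\}$. Integrating the derivative of
$\Gh(w^{t,T})$ in $t$ gives
\[
X_y(T)=D\sum_sq_s\int_{-1}^0
\one\Big\{\eps^s_y+t\ge\max_{j\in\J}\eps^s_j-1\Big\}\,
\one\{A_{s,t}\subseteq T\}\,dt .
\]
So $X_y$ is totally monotone. A point $\eps^s$ contributes only if $y$ is
uniquely optimal for it at $-\iota^\J$. By rough accuracy, such points have
total mass at most $e\,\partial_y\G(-\iota^\J)\le e^2/D$. Thus $X_y\le e^2$.

For fixed $s$ the sets $A_{s,t}$ are nested, so at most one of them has size
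$K$. This gives $n_y\le S$, and $n_y\le e^2S/D$ under equal weights. If
$|A_{s,t}|=K$ for some $t<0$, then at most $K$ other actions have
$\eps^s_j\ge\eps^s_y$. For a given $s$ this is true of at most $K+1$ actions
$y$. This proves (iii).

Let $F$ be $\G$ or $\Gh$, and let $U(T)=F(0)-F(-\iota^T)$. Taking the
expectation under $Q$ or $\hat Q$ respectively,
\[
U(T)=\E\int_0^1\one\Big\{\{j\in\Y:\eps_j>\max_i\eps_i-t\}\subseteq T\Big\}\,dt .
\]
So $U$ is totally monotone, $U(\emptyset)=0$ and $U\le1$. By convexity and
rough accuracy,
\[
U[\{j\}]=F(0)-F(-\iota^j)\ge e^{-1}\partial_j\G(-\iota^j)\ge e^{-2}/(D+1).
\]
Also $|F(0)-\log(D+1)|\le1$, so $e^{-F(w^{0,T})}\le e^2/D$. Now expand
\[
-D\log\big(1-\lambda e^{-F(w^{0,T})}\big)
=D\sum_{m\ge1}\frac{\lambda^me^{-mF(0)}}{m}\sum_{k\ge0}\frac{m^kU(T)^k}{k!}.
\]
Sums and products of totally monotone functions are totally monotone. So the
left side is totally monotone, and it is bounded by a constant. This proves
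(i). If $|A|=K$, the term with $m=1$ and $k=K$ alone gives $A$ a coefficient of
at least $D\lambda e^{-F(0)}\prod_{j\in A}U[\{j\}]\ge cD^{-K}$. The last claim
in (ii) follows from $e^{\G(w^{0,T})}=D+1-\lambda|T|$.

Finally, $X_y(T)=-D\log(1-\lambda_y(T)e^{-\Gh(w^{0,T})})$. If
$|\lambda_y(T)-\lambda|\le1$, then (iv) follows from the mean value theorem.
Otherwise it follows from (i).
\end{proof}

In the two remaining proofs, let $m=S/D$ if the design is equally weighted and
$m=S$ otherwise. Then $r=\sqrt{D/S}+\Lambda/\sqrt m$, and $n_0\le e^2m$
whenever $\hat Q$ is roughly accurate. If $\Lambda<1$, then $r\le2\sqrt{D/S}$,
so the second term of $r$ needs attention only when $\Lambda\ge1$.
Proposition~\ref{prop:sparse} is always applied with
$n=\max\{1,n_y\}\le S\le D^{K-1}$.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(i)]
We prove the bound for each realization $\hat Q$. Let $\rho$ be the supremum of
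the loss over models, states and actions. We may assume that $\rho$ is below a
small constant. By (\ref{eq:reduce}), $\osc\delta\le2\rho$ and
$\Lambda|\delta_0|\le2\rho$ on $\PP$. By Lemma~\ref{lem:compare},
\begin{equation}\label{eq:forward}
|\log\hat p_y-\log\partial_y\G(w)|\le2\rho\qquad
\text{for all $y$, $\|w\|_\infty\le1$ and $\hat p\in\partial\Gh(w)$.}
\end{equation}
So $\hat Q$ is roughly accurate.

\medskip
\textbf{First step: a typical action.} Since
$\partial_y\G(w^{t,T})\le e/D$, integrating (\ref{eq:forward}) in $t$ gives
$|X_y-Y_y|\le C\rho$. With Lemma~\ref{lem:structure}(ii) and $\rho$ small, this
shows that every $X_y$ satisfies the extra hypothesis of
Proposition~\ref{prop:sparse}(ii). Choose $y$ with $n_y\le(K+1)S/D$, and apply
that result to $X_y$ and $Y_y$. We get
\begin{equation}\label{eq:U1}
\rho\ge c(\log D)^{-2K}\min\{1,D/\sqrt S\}.
\end{equation}

\textbf{Second step: the benchmark.} Let $\Lambda\ge1$. The selected solution
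$v=\hat w^0(p)$ satisfies $|v_0-\log p_0|\le2\rho/\Lambda$ on $\PP$. We claim
that at interior points of $\PP$, every normalized solution does. Write
$\Gh^*(p)=\max_kp\cdot v^k$ on the simplex, keeping only those of the finitely
many pieces that are maximal on a cell of full dimension. Inside cell $k$, the
only normalized solution is $v^k$. So by continuity the bound holds for $v^k$
at every point of that cell which is interior to $\PP$. At such a point, the
normalized solutions are the convex combinations of the active $v^k$. This
proves the claim.

Take $w=w^{t,T}$ with $y=0$, and $\hat p\in\partial\Gh(w)$. By
(\ref{eq:forward}), $\hat p$ is interior to $\PP=\{p:\osc\log p\le4\}$. The
vector with entries $w_j-\Gh(w)$ is a normalized solution at $\hat p$. Hence
$|t-\Gh(w)-\log\hat p_0|\le2\rho/\Lambda$. For almost every $t$, therefore,
\[
\frac d{dt}e^{\Gh(w^{t,T})}=\hat p_0\,e^{\Gh(w^{t,T})}
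=e^t\big(1+O(\rho/\Lambda)\big).
\]
Integrating over $[-1,0]$ gives $|\lambda_0(T)-\lambda|\le C\rho/\Lambda$. By
Lemma~\ref{lem:structure}(iv), $|X_0-\hat Y_0|\le C\rho/\Lambda$.
Proposition~\ref{prop:sparse}(ii), applied to $X_0$ and $\hat Y_0$, gives
\[
\rho\ge c\Lambda(\log D)^{-2K}\min\{1,\sqrt{D/m}\}
\ge c(\log D)^{-2K}\min\{1,\Lambda\sqrt{D/m}\}.
\]
Together with (\ref{eq:U1}), this proves the result.
\end{proof}

In the second step above, the CCPs $\hat p$ depend on $\hat Q$. This is not
allowed for the pointwise risk. We therefore work at fixed CCPs and pass from
$\Gh^*$ to $\Gh$ through (\ref{eq:sandwich}), at the cost of a second-order
term.

\begin{proof}[Proof of Theorem~\ref{thm:lower}(ii)]
Write $R=\gamma r$ and assume that $\gamma\le1$. We must bound $\gamma$ from
below. Define $\alpha$ by $1/\alpha=1-1/(2a)$, and let $\|\cdot\|_\alpha$ be
the $L^\alpha$ norm over the randomness of the design. The conditions on $S$
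give $D^{-a/2}\le r\le D^{-7/2}/(1+\Lambda)$. Hence
\begin{equation}\label{eq:small}
\nu:=(DR)^{2/\alpha}\le\gamma(Dr)^{2-1/a}\le\gamma D^{5/2}r^2
\le\frac{\gamma r}{D(1+\Lambda)}.
\end{equation}

\textbf{First step: second-order terms.} By (\ref{eq:reduce}),
$\|\ell(d_y(p))\|_2\le R$ and $\|\ell(\Lambda\delta_0(p))\|_2\le2R$ for each
$p\in\PP$. So for $0<\eta\le1$, Chebyshev's inequality gives
\begin{equation}\label{eq:cheb}
\Pr(\osc\delta(p)\ge\eta)\le CDR^2/\eta^2 .
\end{equation}
When $\Lambda\ge1$, the same bound holds with $\|\delta(p)\|_\infty$ in place
of $\osc\delta(p)$. By Lemma~\ref{lem:compare}, $\hat Q$ is roughly accurate
with probability at least $1-CD^2R^2\ge1/2$.

Fix $w$ with $\|w\|_\infty\le1$, let $p=\nabla\G(w)$, and put
$g(w)=\Delta(w)+p\cdot\delta(p)$. By (\ref{eq:sandwich}),
$0\le g(w)\le\|\hat p-p\|_1\osc\delta(p)$. Apply (\ref{eq:cheb}) at $p$ and at
all the points $\nabla\G(w\pm\eta\iota^y)$, and use Lemma~\ref{lem:compare}.
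Outside an event of probability $CD^2R^2/\eta^2$, we get $g(w)\le2\eta^2$.
Thus $\Pr(g(w)>u)\le CD^2R^2/u$ for $0<u\le1$. When $\Lambda\ge1$, the same
tail bound holds for $\Delta(w)^2$, because
$|\Delta(w)|\le\|\delta(p)\|_\infty$. Since $\alpha>1$, integrating the tails
gives
\begin{equation}\label{eq:gap}
\|\ell(g(w))\|_\alpha\le C\nu,\qquad\text{and if $\Lambda\ge1$,}\quad
\|\ell(\Delta(w)^2)\|_\alpha\le C\nu .
\end{equation}

\textbf{Second step: a typical action.} Fix $y$ and $T$, and let
$p^t=\nabla\G(w^{t,T})$. Then $p^t=p^t_y\iota^y+(1-p^t_y)p'$, where the
probability vector $p'$ does not depend on $t$. Put
\[
h(t)=p^t\cdot\delta(p^t),\qquad\psi(t)=(\iota^y-p')\cdot\delta(p^t).
\]
By (\ref{eq:fenchel}), $h$ is Lipschitz, and almost everywhere
\begin{equation}\label{eq:deriv}
h'(t)=\delta(p^t)\cdot\frac{dp^t}{dt}=p^t_y\big(\delta_y(p^t)-h(t)\big)
=p_y^t(1-p^t_y)\psi(t).
\end{equation}
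By convexity of $\Gh^*$, the slope $(\iota^y-p')\cdot\hat w^0(p^t)$ is
nondecreasing in $t$. The true slope $(\iota^y-p')\cdot w^0(p^t)$ equals $t$
plus a constant. So $\psi(t)+t$ is nondecreasing. Consequently, if
$\osc\delta(p^t)\le1$ at $t=-1$ and $t=0$, then $|\psi|\le2$ on all of
$[-1,0]$. Let $E_1$ be the event that this endpoint condition fails. By
(\ref{eq:cheb}), $\|\one_{E_1}\|_\alpha\le C\nu$.

We have $X_y(T)-Y_y(T)=D[\Delta(w^{0,T})-\Delta(w^{-1,T})]$ and
$\Delta(w^{t,T})=g(w^{t,T})-h(t)$. With (\ref{eq:deriv}) and $p^t_y\le e/D$,
this gives
\[
\ell\big(X_y(T)-Y_y(T)\big)\le C\int_{-1}^0\ell(\psi(t))\,dt
+D\sum_{t\in\{-1,0\}}\ell(g(w^{t,T}))+\one_{E_1}.
\]
Since $\psi=d_y-\sum_jp'_jd_j$, we have
$\ell(\psi)\le\ell(d_y)+\sum_jp'_j\ell(d_j)+\one\{\max_j|d_j|>1\}$. So
$\|\ell(\psi(t))\|_\alpha\le2R+C\nu$. By (\ref{eq:gap}) and (\ref{eq:small}),
\[
\big\|\ell\big(X_y(T)-Y_y(T)\big)\big\|_\alpha\le CR+CD\nu\le C\gamma r .
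\]
Raise this to the power $\alpha$, and average over $y$ and over $T\sim\pi$.
Here $\pi$ is the distribution of Proposition~\ref{prop:sparse}, which does not
depend on $\hat Q$. When $\hat Q$ is roughly accurate,
$|X_y-Y_y|\le B\ell(X_y-Y_y)$, and at least half of the actions have
$n_y\le2(K+1)S/D$. Fubini's theorem and Proposition~\ref{prop:sparse}(i) give
\begin{equation}\label{eq:P1}
\sqrt{D/S}\le C\gamma r .
\end{equation}

\textbf{Third step: the benchmark.} Let $\Lambda\ge1$ and $y=0$. Put
$Z(t)=e^{\G(w^{t,T})}\le D+1$. Then $Z'=e^t=Zp^t_0$, so (\ref{eq:deriv}) gives
$(Zh)'=e^t\delta_0(p^t)$. Let $E_2$ be the event that
$\|\delta(p^t)\|_\infty>1/2$ at $t=-1$ or at $t=0$. Again
$\|\one_{E_2}\|_\alpha\le C\nu$. Outside $E_2$ we have $|\psi|\le2$ and
$|h|\le3$ on $[-1,0]$, and so $|\delta_0(p^t)|\le|h|+|\psi|\le5$. We also have
$|\Delta(w^{t,T})|\le1$ at both endpoints. Since $Z(0)-Z(-1)=\lambda$, outside
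$E_2$,
\begin{align*}
\lambda_0(T)-\lambda
&=\Big[Z(t)\big(e^{\Delta(w^{t,T})}-1\big)\Big]_{t=-1}^{t=0}\\
&=-\int_{-1}^0e^t\delta_0(p^t)\,dt
+O\Big(D\sum_{t\in\{-1,0\}}\big(g(w^{t,T})+\Delta(w^{t,T})^2\big)\Big).
\end{align*}
Now
$\ell(\delta_0)\le\ell(\Lambda\delta_0)/\Lambda+\one\{\Lambda|\delta_0|>1\}$,
so $\|\ell(\delta_0(p^t))\|_\alpha\le2R/\Lambda+C\nu$. With (\ref{eq:gap}) and
(\ref{eq:small}), we obtain
\[
\big\|\ell\big(\lambda_0(T)-\lambda\big)\big\|_\alpha\le CR/\Lambda+CD\nu
\le C\gamma r/\Lambda .
\]
Average over $T\sim\pi$ as before. When $\hat Q$ is roughly accurate, use
Lemma~\ref{lem:structure}(iv) and apply Proposition~\ref{prop:sparse}(i) to
$X_0$ and $\hat Y_0$. This gives $\Lambda/\sqrt m\le C\gamma r$. Adding
(\ref{eq:P1}) yields $r\le C\gamma r$. If $\Lambda<1$, the same inequality
follows from (\ref{eq:P1}) alone. Hence $\gamma\ge1/C$.
\end{proof}

\end{document}
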